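# Value-Based Matching and Relocation of Ride-Hailing Services: The Worst-Case Cost of Averaging and Two Remedies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large ride-hailing platforms learn the average future earnings of a vehicle in each zone and time interval, and match on these values. Gao et al. (2023) found in simulations that model-based planning does better. We determine how large the difference can be in a deterministic fluid model with an exact value table. With $n$ zones, nonnegative rewards and no attrition of idle drivers, the optimal reward is at most $n+1$ times that of any fixed point of learning and matching. This factor is exact for horizons of at least $2n$ intervals. If positive temporal-difference errors are multiplied by $\kappa$, the exact factor becomes $1+\kappa+\dots+\kappa^n$. When relocation is costly, averaging has no guarantee, and a translation-equivariant evaluation rule secures a fraction $1-\kappa$ of the optimum if and only if it never exceeds the corresponding expectile. Approximating a fixed-point table of the averaging rule is PPAD-hard, even with four intervals. Finally, we give a learning and dispatching algorithm that stores one number per state and uses no forecasts. On a fixed network with Poisson arrivals at market scale $\lambda$, it earns an expected fraction $1-O(\sqrt{\log K/K}+\lambda^{-1/2})$ of the optimum over $K$ days.

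## 1. Introduction

Every match made by a ride-hailing platform also decides where a vehicle will next be available. Two approaches account for this effect. Model-based methods forecast demand and optimize the flow of the whole fleet. Value-based methods use reinforcement learning (RL) to estimate what one vehicle earns from a given zone and time onward, and add this estimate to the matching weights. The second approach has been deployed at DiDi (Xu et al. 2018, Qin et al. 2020) and Lyft (Azagirre et al. 2024).

Gao et al. (2023) compared the two. With relocation, their model-based modular approach completed about 3% more requests than the RL benchmark on data from Chengdu, and at least 18% more on a three-zone network. As a possible cause, they suggested that vehicles pursuing their own long-run earnings compete needlessly. They also criticized the training effort that RL requires. Their theoretical results concern only their own method.

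This comparison raises three questions. First, how much can value-based dispatch lose when estimation error is absent? Second, is the difficulty of training inherent? Third, can a value table be trained to do as well as a planner that knows the demand?

We answer these questions for networks with time-varying demand, arbitrary travel times and pick-ups across zones. The first three contributions concern fixed points of learning and matching in a deterministic fluid model. The fourth concerns an actual learning process with discrete vehicles.

1. **The exact loss.** Suppose that rewards are nonnegative and idle drivers stay. With $n$ zones and at least $2n$ intervals, the worst ratio of the optimum to the fixed-point reward is exactly $n+1$ (Theorem 1). When the objective counts completed trips and the number of zones is unrestricted, the worst ratio over $T$ intervals has order $\sqrt T$. No choice of discount factor removes this loss (Theorem 2).

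2. **Hardness of training.** Finding a table close to that of a fixed point is PPAD-hard with four intervals (Theorem 3), although the optimal plan solves a linear program.

3. **The evaluation rules that are safe.** Multiplying positive temporal-difference errors by $\kappa\in(0,1)$ guarantees a fraction $1-\kappa$ of the optimum at every fixed point, even with relocation costs and driver attrition. A translation-equivariant rule has this guarantee exactly when it is at least as pessimistic (Theorem 4).

4. **Learning the optimum without forecasts.** We derive dispatch targets from the table and evaluate each state only by its surplus vehicles or unmet targets. The average reward approaches the optimum, up to explicit terms for rounding and daily fluctuation (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 analyzes value-based dispatch, Section 5 develops the remedies, and Section 6 concludes. All proofs are in Appendix B.

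## 2. Literature Review

Xu et al. (2018) alternate between evaluating a table of driver values and solving weighted bipartite matchings. Azagirre et al. (2024) update the values online by temporal differences and use the resulting advantages as weights. In both, the value of a state is what an average driver earns from it, and the supporting evidence is experimental. Shou and Di (2020) observed that self-interested learning agents reposition inefficiently and proposed redesigning their rewards. We know of no earlier tight bound on the loss of these fixed points.

A second stream studies equilibria of self-interested drivers. The closest result is by Courcoubetis and Dimakis (2023). For stationary games in which congestion lengthens waiting and agents never exit, they give a variational characterization and a price of anarchy of two. Li (2026) studies the inefficiency of order acceptance in a stationary market, and Gao et al. (2026) compute Markovian ride-hailing equilibria by fixed-point iteration. Random rationing of capacitated arcs also underlies the strategic flows of Marcotte et al. (2004). In our time-varying model the ratio grows with the network. Yardim et al. (2024) proved PPAD-hardness for general mean-field games. Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022), and its only interaction is identical vehicles sharing requests.

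Near-optimality is known for policies derived from fluid programs with known demand (Braverman et al. 2019, Banerjee et al. 2022). Kanoria and Qian (2024) remove the need to know the demand when it is stationary or slowly varying. The principle that fleets should be steered by marginal values, estimated from dual prices or backward passes, comes from approximate dynamic programming (Powell and Carvalho 1998, Godfrey and Powell 2002, Simão et al. 2009). Our algorithm follows that principle and borrows the separation of guidance and execution from Gao et al. (2023). What we add is a particular backward pass with a finite-time guarantee.

Several tools are classical. Expectiles are due to Newey and Powell (1987). Asymmetric temporal differences were introduced by Mihatsch and Neuneier (2002) to model the risk aversion of a single agent. The analysis of our algorithm adapts the conditional-gradient argument (Frank and Wolfe 1956, Bach 2015) with quadratic smoothing (Nesterov 2005).

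## 3. Methodological Framework

### 3.1. The Fleet Model

There are $n$ zones and $T$ intervals. A *state* is a pair $v=(t,r)$ of an interval and a zone, and a mass $b_v\ge0$ of new vehicles appears there. A terminal state $\dagger$ represents the end of the horizon.

Vehicles choose from a finite set of *moves*. Move $e$ leaves state $o(e)$, earns a reward $w_e\in\mathbb R$, and leads to $h(e)$, which is a later state or $\dagger$. A fraction $s_e\in[0,1]$ of the vehicles making the move, called its *retention*, stays on the platform.

Moves are partitioned into *classes*.

- A *request class* $c$ has a finite volume $d_c$. Its moves are the different ways of serving these requests, for example from different zones.
- An *empty move*, which is idling or relocation, forms a class of its own with infinite volume.

Every state $(t,r)$ has an idle move with zero reward. It leads to $(t+1,r)$, or to $\dagger$ if $t=T$.

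A *plan* is a vector $x\ge0$ such that

$$
X_v:=\sum_{o(e)=v}x_e=b_v+\sum_{h(e)=v}s_ex_e\quad\text{for all }v,\qquad \sum_{e\in c}x_e\le d_c\quad\text{for all }c. \tag{1}
$$

Its reward is $R=\sum_e w_ex_e$, and $\mathrm{OPT}$ is the largest reward of a plan. A class is *exhausted* if its constraint holds with equality.

This model includes the strategic-layer model of Gao et al. (2023) when unmatched requests expire after one interval and their imbalance penalty and full-matching constraint are omitted. Full matching forbids leaving a vehicle and a request unmatched in the same zone. The comparison plans in our efficiency lower bounds all satisfy it.

### 3.2. Fixed Points of Learning and Matching

A *table* $V$ assigns a number to each state, with $V(\dagger)=0$. The score and the *advantage* of a move are

$$
Q_e=w_e+s_eV(h(e)),\qquad \delta_e=Q_e-V(o(e)).
$$

The advantage is also the temporal-difference error of a vehicle making that move. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

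An *evaluation rule* $\mathcal B$ maps the distribution of a finitely supported random variable $Y$ to a number between $\min Y$ and $\max Y$. We require translation equivariance: $\mathcal B(Y+a)=\mathcal B(Y)+a$. For $\kappa>0$, the *expectile rule* $\mathcal B_\kappa$ returns the unique $a$ with

$$
\kappa\,\mathbb E(Y-a)^+=\mathbb E(Y-a)^-.
$$

This is the rest point of the update $V\leftarrow V+\eta(\kappa\delta^+-\delta^-)$. The *averaging rule* $\mathcal B_1$ is ordinary policy evaluation.

**Definition 1.** A plan $x$ and a table $V$ form a *fixed point* of $\mathcal B$ if two conditions hold.

- **(F1) Evaluation.** Each state $v$ has a distribution $\pi_v$ over its moves with $x_e=X_v\pi_v(e)$, and $V(v)$ equals $\mathcal B$ applied to the distribution of $Q_e$ under $\pi_v$.
- **(F2) Matching.** If $\delta_e>0$, then the class of $e$ is exhausted, and every move $f$ in that class with $x_f>0$ has $\delta_f\ge\delta_e$.

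To see why (F2) describes the matching step, suppose that each class lies in one interval and that the platform maximizes $\sum x_e\delta_e^+$ in each interval. Advantage-weighted matching does this when empty moves are entered as unlimited requests. So does matching within zones with weights $Q_e$.

By (F1), an occupied state has some vehicles on a move with $\delta\le0$. If (F2) failed for a move $e$ out of that state, a few of them could be switched to $e$, displacing vehicles with a smaller advantage if necessary. This would raise the objective.

At unoccupied states, (F2) assumes that exploration has left no state undervalued. For a class spanning several intervals, it assumes that advantages are compared across those intervals.

**Proposition 1.** *For every $\kappa>0$, every instance has a fixed point of $\mathcal B_\kappa$.*

Let $P=\sum_e x_e\delta_e^+$ and $N=\sum_e x_e\delta_e^-$. Linear-programming duality gives the following certificate.

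**Proposition 2.** *At a fixed point of any rule, $R=b\cdot V+P-N$ and $\mathrm{OPT}\le b\cdot V+P$. Hence $\mathrm{OPT}-R\le N$.*

The loss is therefore at most the total negative temporal-difference error. Averaging makes the errors cancel, but it need not make them small.

**Example.** Take zones $A$ and $B$, three intervals, unit fares, one-interval travel and free relocation. One unit of vehicles starts in $A$. Zone $A$ has local requests of volume $1/2$ in intervals 2 and 3. Zone $B$ has local requests of volume 1 in interval 2. If all vehicles remain in $A$, then $V(2,A)=V(2,B)=1$, and we have a fixed point of averaging with $R=1$. Sending half of them to $B$ earns $3/2$. A loss thus occurs even in the stylized case for which Gao et al. (2023) prove a zero duality gap.

## 4. Theoretical Performance of Value-Based Dispatch

### 4.1. The Exact Worst-Case Ratio

**Theorem 1.** *Let $\kappa>0$. Suppose that all rewards are nonnegative and all idle moves have retention one. Then every fixed point of $\mathcal B_\kappa$ satisfies*

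$$
\mathrm{OPT}\le(1+\kappa+\dots+\kappa^n)\,R.
$$

*For every $n$, every $T\ge2n$ and every $\zeta>0$, there is such an instance in which all requests can be served, yet every fixed point has $R\le1$ while $\mathrm{OPT}\ge1+\kappa+\dots+\kappa^n-\zeta$. In particular, the worst ratio for averaging is exactly $n+1$.*

The bound does not depend on the horizon, fares or travel times. The reason is that a vehicle can always wait, so the value of each zone decreases over time. A convex potential with one kink per zone then controls all negative errors of the day.

In the worst instance, vehicles decline a sure trip in each zone to compete for a scarce one that would be served anyway. This is the kind of competition suspected by Gao et al. (2023). Myopic full matching is optimal on that instance, so learning can do almost $n+1$ times worse than not learning.

Free relocation limits the damage.

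**Corollary 1.** *Suppose that rewards are nonnegative and every request move has a twin, meaning an empty move with zero reward and the same origin, destination and retention. Then $\mathrm{OPT}\le(1+\kappa)R$ at every fixed point of $\mathcal B_\kappa$. The factor cannot be improved.*

### 4.2. The Number of Completed Requests

The worst instance in Theorem 1 uses widely different fares. An unbounded loss remains under the main performance measure of Gao et al. (2023), the number of completed requests.

**Theorem 2.** *Suppose that request moves have reward one and empty moves have reward zero.*

*(a) Every fixed point of averaging satisfies $\mathrm{OPT}\le(1+\sqrt{2T})R$.*

*(b) For large $T$ divisible by eight, there is an instance with $O(T)$ zones, one-interval trips, no relocation and no attrition in which every fixed point of averaging satisfies*

$$
\mathrm{OPT}\ge\left(\tfrac1{32}-o(1)\right)\sqrt T\,R.
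$$

*This remains true on the same instance if the scores are discounted to $Q_e=w_e+\gamma V(h(e))$, for any $\gamma\in(0,1]$.*

### 4.3. Computational Complexity of Training

**Theorem 3.** *It is PPAD-hard to compute a table that is within $1/40$, in every entry, of the table of some fixed point of averaging. This holds for $T=4$, with nonnegative rewards, polynomially bounded data, no relocation and no attrition.*

Unless all PPAD problems can be solved in polynomial time, no polynomial-time training procedure gets this close to a fixed point on all instances. The conclusion holds even for a procedure that is given the demand.

## 5. Two Remedies

### 5.1. Asymmetric Evaluation

From here on, rewards may have either sign and retentions are arbitrary.

**Theorem 4.** *Let $0<\kappa<1$ and let $\mathcal B$ be an evaluation rule. The following are equivalent.*

*(a) $R\ge(1-\kappa)\mathrm{OPT}$ at every fixed point of $\mathcal B$ in every instance.*

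*(b) $\mathcal B(Y)\le\mathcal B_\kappa(Y)$ for every $Y$.*

*For $\mathcal B_\kappa$, equality in (a) occurs with $\mathrm{OPT}>0$. For averaging, $R=0<\mathrm{OPT}$ occurs with two zones, unit fares and any relocation cost in $(0,1)$.*

For example, if positive errors receive one twentieth of the learning rate of negative errors, every fixed point earns at least 95% of the optimum. The matching step is unchanged. Table 1 collects the exact ratios.

**Table 1.** Supremum of $\mathrm{OPT}/R$ over instances and fixed points.

| Setting | Averaging | $\mathcal B_\kappa$, $0<\kappa<1$ |
|---|---|---|
| Nonnegative rewards, free twin moves | $2$ | $1+\kappa$ |
| Nonnegative rewards, idle drivers stay, $T\ge2n$ | $n+1$ | $1+\kappa+\dots+\kappa^n$ |
| Relocation costs and attrition allowed | unbounded | $1/(1-\kappa)$ |

### 5.2. Learning from Surplus Vehicles and Unmet Targets

Theorem 4 does not say that asymmetric updates converge. We now give a procedure whose guarantee covers the whole learning period.

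Vehicles are now discrete. There are $A$ moves, whose data are known, and rewards are scaled so that $|w_e|\le1$. On day $k$, request class $c$ has an integer volume $d_c^k$, revealed by the interval of its first move. If $X_v^k$ vehicles are found at $v$, put

$$
b_v^k=X_v^k-\sum_{h(e)=v}s_ex_e^k.
$$

This counts new vehicles together with any deviation of attrition from its nominal rate. We write $Q_e(U)$ and $\delta_e(U)$ for the score and advantage under a table $U$.

**Algorithm 1.** Fix $\beta>0$ and set $V^1=0$. On day $k$, with $\delta=\delta(V^k)$, do the following.

1. **Guidance.** For each class $c$, let $p_c$ be the least $p\ge0$ with $\sum_{e\in c}(\delta_e-p)^+\le\beta d_c^k$. For empty moves, $p_c=0$. Set the targets $z_e=\lfloor(\delta_e-p_c)^+/\beta\rfloor$ and their totals $Z_v=\sum_{o(e)=v}z_e$.

2. **Execution.** If $X_v^k\ge Z_v$, meet all targets at $v$. Give the surplus vehicles any feasible moves that keep the other targets feasible; idling always qualifies. If $X_v^k<Z_v$, assign the vehicles in any way with $x_e^k\le z_e$.

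3. **Evaluation.** At the end of the day, set $W(\dagger)=0$ and compute, backward in time,
$$
W(v)=\sum_{o(e)=v}\frac{x_e^k-z_e}{X_v^k-Z_v}\,Q_e(W).
$$
If $X_v^k=Z_v$, set $W(v)=V^k(v)$ instead.

4. **Update.** Set $V^{k+1}=V^k+(W-V^k)/k$.

The weights in Step 3 are nonnegative and sum to one. Ordinary evaluation uses the weights $x_e^k/X_v^k$, so the only change to the backward pass is that the targets are subtracted.

**Theorem 5.** *Let $(b,d)$ be any reference supply and demand, with optimum $\mathrm{OPT}$ and $\sum_vb_v\le M$, where $M>0$. Let $\Delta_k=\|b^k-b\|_1+\|d^k-d\|_1$, where the second norm runs over request classes. Run Algorithm 1 for $K$ days with*

$$
\beta=\frac4M\sqrt{\frac{TA(1+\ln K)}K}.
$$

*For every sequence of days, the daily rewards $R_k$ satisfy*

$$
\frac1K\sum_{k=1}^KR_k\ \ge\ \mathrm{OPT}-4MT\sqrt{\frac{TA(1+\ln K)}K}-2T\Big(A+\frac1K\sum_{k=1}^K\Delta_k\Big).
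$$

The algorithm needs the fleet bound $M$ but not $(b,d)$. Demand may vary arbitrarily within the day.

**Corollary 2.** *Fix an instance $(b,d)$ with positive optimum. Suppose that new vehicles and requests are Poisson with means $\lambda b$ and $\lambda d$, where $\lambda\ge1$, and that a vehicle making move $e$ stays independently with probability $s_e$. With $M=\lambda\sum_vb_v$ and $K\ge2$, the expected average reward of Algorithm 1 is at least*

$$
1-O\big(\sqrt{\log K/K}+\lambda^{-1/2}\big)
$$

*times that of any policy, including one that knows each day's requests in advance. The implied constant depends on the instance.*

Estimating the demand and solving a linear program is another route to near-optimality. Corollary 2 shows that one stored number per state is enough.

## 6. Conclusion

The advantage of model-based planning reported by Gao et al. (2023) can persist with unlimited data and an exact value table. With nonnegative rewards and no idle attrition, averaging loses a worst-case factor of $n+1$, and its fixed points are hard to compute. Asymmetric evaluation bounds the loss at fixed points on every network. Evaluating only surplus vehicles and unmet targets gives a learning process that is asymptotically optimal.

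The lower bounds are worst-case statements and do not predict the loss in a particular city. We have run no simulations, and the constants in Theorem 5 are conservative. Function approximation, gradual abandonment by waiting passengers and the convergence of the asymmetric update remain open.

## References

Azagirre X, et al. (2024) A better match for drivers and riders: Reinforcement learning at Lyft. *INFORMS Journal on Applied Analytics* 54(1). arXiv:2310.13810.

Bach F (2015) Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25(1).

Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research* 70(3).

Braverman A, Dai JG, Liu X, Ying L (2019) Empty-car routing in ridesharing systems. *Operations Research* 67(5).

Courcoubetis C, Dimakis A (2023) Stationary equilibrium of mean field games with congestion-dependent sojourn times. *AAMAS*.

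Deligkas A, Fearnley J, Hollender A, Melissourgos T (2022) Pure-Circuit: Strong inapproximability for PPAD. *FOCS*. arXiv:2209.15149.

Frank M, Wolfe P (1956) An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

Gao C, Lin X, He F, Tang X (2023) Online relocating and matching of ride-hailing services: A model-based modular approach. arXiv:2310.09071.

Gao S, Cheng H, Yan C, Jiang G (2026) A Markovian traffic equilibrium model for ride-hailing. arXiv:2604.21359.

Godfrey GA, Powell WB (2002) An adaptive dynamic programming algorithm for dynamic fleet management, I: Single period travel times. *Transportation Science* 36(1).

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science* 70(8).

Li X (2026) Personal AI agents in ride-hailing markets: Alignment, autonomy, and the price of anarchy. arXiv:2612.41029.

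Marcotte P, Nguyen S, Schoeb A (2004) A strategic flow model of traffic assignment in static capacitated networks. *Operations Research* 52(2).

Mihatsch O, Neuneier R (2002) Risk-sensitive reinforcement learning. *Machine Learning* 49.

Nesterov Y (2005) Smooth minimization of non-smooth functions. *Mathematical Programming* 103(1).

Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. *Econometrica* 55(4).

Powell WB, Carvalho TA (1998) Dynamic control of logistics queueing networks for large-scale fleet management. *Transportation Science* 32(2).

Qin Z, et al. (2020) Ride-hailing order dispatching at DiDi via reinforcement learning. *INFORMS Journal on Applied Analytics* 50(5).

Shou Z, Di X (2020) Reward design for driver repositioning using multi-agent reinforcement learning. *Transportation Research Part C* 119.

Simão HP, et al. (2009) An approximate dynamic programming algorithm for large-scale fleet management: A case application. *Transportation Science* 43(2).

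Xu Z, et al. (2018) Large-scale order dispatch in on-demand ride-hailing platforms: A learning and planning approach. *KDD*.

Yardim B, Goldman A, He N (2024) When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

## Appendix A. Nomenclature

| Notation | Explanation |
|---|---|
| $n,\ T,\ A$ | Numbers of zones, intervals and moves |
| $b_v,\ d_c$ | New vehicles at state $v$; volume of class $c$ |
| $o(e),\ h(e),\ w_e,\ s_e$ | Origin, destination, reward and retention of move $e$ |
| $x_e,\ X_v,\ R$ | Flow on a move; vehicles at a state; total reward |
| $V,\ Q_e,\ \delta_e$ | Table, score and advantage |
| $P,\ N$ | Total positive and negative advantage of a plan |
| $P_v,\ N_v$ | The parts of $P$ and $N$ due to moves out of $v$ |
| $\mathcal B_\kappa$ | Expectile rule; $\mathcal B_1$ is averaging |

## Appendix B. Proof

We use three immediate consequences of Definition 1. They also hold for discounted scores.

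- **(O1)** A move whose class is not exhausted has $\delta_e\le0$. Applying this to idle moves gives $V\ge0$. With undiscounted scores and idle retention one, it also gives $V(t,r)\ge V(t+1,r)$.
- **(O2)** $V(v)$ is at most the largest score of a move out of $v$.
- **(O3)** Under $\mathcal B_\kappa$, we have $N_v=\kappa P_v$. If no move out of $v$ has positive advantage, then $\pi_v$ is supported on moves of zero advantage.

In all constructed instances, retentions equal one and each class consists of one move. The only empty moves are idle moves, unless stated otherwise.

### B.1. Proof of Proposition 1

Fix $\bar p>(T+1)\max_e|w_e|$. Give each request class a price $p_c\in[0,\bar p]$ and each empty move the price zero. Let $c(e)$ be the class of $e$, and define backward in time

$$
V_p(v)=\max_{o(e)=v}\big\{w_e-p_{c(e)}+s_eV_p(h(e))\big\}.
$$

This table is continuous in $p$, takes values in $[0,T\max_e|w_e|]$, and satisfies $\delta_e\le p_{c(e)}$. Call $e$ *tight* if equality holds. No move with price $\bar p$ is tight.

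Let $\Pi_v(p)$ be the set of distributions $\pi_v$, supported on the tight moves and the idle move of $v$, for which $\sum_e\pi_v(e)(\kappa\delta_e^+-\delta_e^-)=0$. Some move is tight and so has $\delta\ge0$, while the idle move has $\delta\le0$. Hence $\Pi_v(p)$ is nonempty. It is convex and has a closed graph.

Given $\pi$, let $x(\pi)$ be the flow obtained by routing the supply forward according to $\pi$, ignoring volumes. It is continuous in $\pi$. Kakutani's theorem gives $(\pi,p)$ such that $\pi_v\in\Pi_v(p)$ for all $v$ and each request price maximizes $p_c\big(\sum_{e\in c}x_e(\pi)-d_c\big)$ over $[0,\bar p]$.

An overloaded class would have price $\bar p$ and hence no flow, which is impossible. So $x(\pi)$ is a plan, and classes with positive prices are exhausted. Condition (F1) holds by construction. If $\delta_e>0$, then $p_{c(e)}\ge\delta_e>0$, and every used move of that class is tight. This gives (F2). ∎

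### B.2. Proof of Proposition 2

For every flow $x$ satisfying the conservation equations in (1) and every table $U$,

$$
\sum_ex_e\big(s_eU(h(e))-U(o(e))\big)=-b\cdot U,
\quad\text{so}\quad
\sum_ew_ex_e=b\cdot U+\sum_ex_e\delta_e(U). \tag{2}
$$

This gives $R=b\cdot V+P-N$.

Let $x^*$ be optimal and put $p_c=\max_{e\in c}\delta_e^+$. If $p_c=0$, then $\sum_{e\in c}x_e^*\delta_e\le0$. If $p_c>0$, then (F2) says that $c$ is exhausted by moves of advantage $p_c$. In that case

$$
\sum_{e\in c}x_e^*\delta_e\le p_cd_c=\sum_{e\in c}x_e\delta_e^+.
$$

Summing over classes and applying (2) to $x^*$ gives $\mathrm{OPT}\le b\cdot V+P$. ∎

### B.3. Proof of Theorem 1 and Corollary 1

**Upper bound.** Put $\psi_0=0$ and $\psi_{j+1}=\kappa(1+\psi_j)$, so that $\psi_j=\kappa+\dots+\kappa^j$. For $u,y\ge0$, define

$$
j_t(u)=\#\{r:V(t,r)\le u\},\qquad \Psi_t(y)=\int_0^y\psi_{j_t(u)}\,du.
$$

Each $\Psi_t$ is nonnegative and convex, vanishes at zero, and has slope at most $\psi_n$. By (O1), $\Psi_t(y)$ is nondecreasing in $t$. For $\kappa=1$ it equals $\sum_r(y-V(t,r))^+$, and the argument below is a variant of the classical way of bounding a martingale's crossings of a level.

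Fix $v=(t,r)$, and let $j\le n-1$ be the number of zones whose value in interval $t$ is strictly less than $V(v)$. The slope of $\Psi_t$ is at most $\psi_j$ to the left of $V(v)$ and at least $\psi_{j+1}$ to the right. Every move $e$ out of $v$ has $Q_e\ge0$, so

$$
\Psi_t(Q_e)-\Psi_t(V(v))\ge\psi_{j+1}\delta_e^+-\psi_j\delta_e^-.
$$

Set $U(t,r)=\Psi_t(V(t,r))$ and $U(\dagger)=0$. Multiply by $x_e$, sum, and use $N_v=\kappa P_v$:

$$
\sum_{o(e)=v}x_e\big(\Psi_t(Q_e)-U(v)\big)\ge\kappa(1+\psi_j)P_v-\psi_jN_v=N_v. \tag{3}
$$

Since $w_e\ge0$, the slope bound, convexity and monotonicity in $t$ give

$$
\Psi_t(Q_e)\le\psi_nw_e+\Psi_t\big(s_eV(h(e))\big)\le\psi_nw_e+s_eU(h(e)).
$$

Insert this into (3), sum over $v$, and apply (2). The result is $N\le\psi_nR-b\cdot U\le\psi_nR$. Proposition 2 now yields $\mathrm{OPT}\le(1+\psi_n)R$.

**Lower bound.** For $0<\varepsilon<1$, put

$$
\theta=\frac{\kappa\varepsilon}{\kappa\varepsilon+1-\varepsilon},\qquad g_r=\theta^{\,n-r+1}\varepsilon^{-n}.
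$$

One unit of vehicles appears at $(1,1)$. Each zone $r$ has two request classes.

- The *sure* class leaves $(2r-1,r)$ for $\dagger$. It has volume $(1-\varepsilon)\varepsilon^{r-1}$ and reward $(1-\varepsilon)g_r$.
- The *scarce* class leaves $(2r,r)$ and has volume $\varepsilon^r$. For $r<n$, it leads to $(2r+1,r+1)$ with reward zero. For $r=n$, it leads to $\dagger$ with reward $\varepsilon^{-n}$.

All requests can be served, because the two volumes in zone $r$ add up to the mass $\varepsilon^{r-1}$ that then enters it. Therefore

$$
\mathrm{OPT}=1+(1-\varepsilon)^2\sum_{j=1}^n(\theta/\varepsilon)^j,
$$

which tends to $1+\kappa+\dots+\kappa^n$ as $\varepsilon\to0$.

Consider any fixed point. At $(2r,r)$ there are at most $\varepsilon^{r-1}$ vehicles. The idle move has score zero by (O1) and (O2). Let $Q\ge0$ be the score of the scarce move.

If the scarce class is not exhausted, then $V(2r,r)\ge Q$. Otherwise it takes a share $q\ge\varepsilon$ of the vehicles, and $V(2r,r)=\kappa qQ/(\kappa q+1-q)$. In both cases $V(2r,r)\ge\theta Q$. Since $V(2r-1,r)\ge V(2r,r)$, backward induction on $r$ gives

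$$
V(2r-1,r)\ge V(2r,r)\ge g_r.
$$

Each sure move thus has negative advantage, and by (O3) it is unused. Only the last scarce class earns anything, so $R\le1$.

**Corollary 1.** A twin has advantage at most zero, so every request move has $\delta_e\le w_e$. Hence $P\le R$ and $\mathrm{OPT}-R\le N=\kappa P\le\kappa R$. For tightness, add twins to the instance above with $n=1$. Both twins have score zero, and the analysis is unchanged. ∎

### B.4. Proof of Theorem 2

**(a)** Under averaging, $V(v)$ is the mean score at $v$. By (1), $\sum_vX_vV(v)^2\ge\sum_ex_es_e^2V(h(e))^2$. By (O2), $V(h(e))\le T-1$. Therefore

$$
\sum_ex_e\delta_e^2=\sum_ex_eQ_e^2-\sum_vX_vV(v)^2
\le\sum_ex_e\big(w_e^2+2w_es_eV(h(e))\big)\le2TR.
$$

Only request moves have positive advantage, and their total flow is $R$. The Cauchy–Schwarz inequality gives $N=P\le\sqrt{R\cdot2TR}$. Proposition 2 completes this part.

**(b) Construction.** Let $m=\lceil2\sqrt T\rceil+1$. The zones are $1,\dots,T+m+1$ and a suburb $S$. Write $\langle t,k\rangle$ for the state $(t,t+k)$, and call $k$ its *level*. Idling lowers the level by one. States in interval $T+1$ are identified with $\dagger$. The request classes are as follows.

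| Class | Move | Volume | Range |
|---|---|---|---|
| Climbing | $\langle t,k\rangle\to\langle t+1,k+1\rangle$ | $1$ | all $t$, $1\le k<m$ |
| Local | $\langle t,m\rangle\to\langle t+1,m-1\rangle$ | $2$ | all $t$ |
| Exit | $\langle t,m\rangle\to(t+1,S)$ | $1$ | $t\le T/2$ |
| Suburban | $(t,S)\to(t+1,S)$ | $T$ | $t>7T/8$ |

One unit of vehicles appears at $\langle t,1\rangle$ for each $t\le T/2-m+1$. Every such unit can climb to level $m$, exit, and serve $T/8$ suburban requests. Hence $\mathrm{OPT}\ge(T/2-m+1)T/8$.

Take a fixed point with discount factor $\gamma$, and write $u_t(k)=V\langle t,k\rangle$. Then $u_t(0)=0$ and $u_{T+1}=0$. At most one unit reaches level $m$ in any interval, so the local class is never exhausted, and

$$
u_t(m)\ge1+\gamma u_{t+1}(m-1). \tag{4}
$$

**Step 1: climbing has a strictly higher score than idling.** This is clear in interval $T$. Suppose that it holds in interval $t$, and let $1\le k<m$.

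We claim that $u_t(k+1)>\gamma u_{t+1}(k)$. For $k+1=m$, this follows from (4). Otherwise, either the climbing class at $\langle t,k+1\rangle$ is not exhausted and (O1) applies, or it takes a positive share and raises the mean above the idle score.

Also $u_t(k-1)\le1+\gamma u_{t+1}(k)$, by (O2) and the induction hypothesis, or trivially if $k=1$. Thus $1+u_t(k+1)>u_t(k-1)$. Since $0<\gamma\le1$, it follows that $1+\gamma u_t(k+1)>\gamma u_t(k-1)$. This is the claim for interval $t-1$.

**Step 2: levels $1,\dots,m-1$ hold at most two units each.** Suppose that this holds in one interval. If a climbing class is exhausted, at most one unit idles at its state. If it is not, then nobody idles there, by Step 1, (O1) and (O3). At most one unit descends from level $m$. In the next interval, each level therefore receives at most one unit from above and at most one from below or from new supply. The claim follows by induction.

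An exhausted climbing class thus takes at least half of the vehicles at its state. Together with (O1) and Step 1, this gives

$$
u_t(k)\ge\tfrac12+\tfrac\gamma2\big(u_{t+1}(k+1)+u_{t+1}(k-1)\big),\qquad1\le k<m. \tag{5}
$$

**Step 3: no vehicle exits.** Consider a simple random walk that starts at $m-1$, is reflected at $m$ and is absorbed at $0$. It can be written as $m-|\xi_i|$, where $\xi$ is a simple random walk started at 1. Absorption requires $\xi$ to move at least $m-1$ from its start. By Kolmogorov's maximal inequality, this happens within $T$ steps with probability at most $T/(m-1)^2\le1/4$.

Iterating (4) and (5) along the walk gives, for $t\le T/2$,

$$
u_{t+1}(m-1)\ge\frac38\sum_{T/2<i\le T}\gamma^{i-t-1}\ge\frac32\sum_{7T/8<i\le T}\gamma^{i-t-1}>V(t+1,S).
$$

The second inequality holds because the terms are nonincreasing in $i$. The third follows from (O2).

The exit move therefore scores strictly less than the local move, whose class is not exhausted. By (O1) and (O3), it is unused. Each of the $m$ levels completes at most one unit of trips per interval, so $R\le mT$. Finally,

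$$
\frac{T/2-m+1}{8m}=\left(\tfrac1{32}-o(1)\right)\sqrt T.\qquad∎
$$

### B.5. Proof of Theorem 3

The following problem, Pure-Circuit, is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). We are given nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ so that all gates are satisfied.

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Step 1: threshold conditions.** We give each node $i$ a set $I_i$ of $k_i\in\{1,2\}$ inputs and a threshold $\tau_i$. The output of a NOR gate has the inputs of that gate and threshold $1/2$. For a PURIFY gate with input $j$, add two auxiliary nodes with input $j$ and thresholds $1/4$ and $3/4$. Each output of the gate takes a different one of them as its input and has threshold $1/2$.

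Suppose that numbers $a_i\in[0,1]$ satisfy

$$
\sum_{j\in I_i}a_j\le\tau_i-\tfrac1{10}\ \Rightarrow\ a_i=1,
\qquad
\sum_{j\in I_i}a_j\ge\tau_i+\tfrac1{10}\ \Rightarrow\ a_i=0. \tag{6}
$$

Suppose also that we know $\tilde a$ with $\|\tilde a-a\|_\infty\le1/20$. Label node $i$ with 0 if $\tilde a_i\le1/20$, with 1 if $\tilde a_i\ge19/20$, and with $\bot$ otherwise.

A node with $a_i\in\{0,1\}$ receives that label. Label 0 implies $a_i\le1/10$, and label 1 implies $a_i\ge9/10$. So (6) enforces the NOR conditions and the copying condition of PURIFY. Any number is at distance at least $1/4$ from one of the thresholds $1/4$ and $3/4$, so one output of each PURIFY gate lies in $\{0,1\}$. The labels thus solve the Pure-Circuit instance.

**Step 2: the fleet instance.** Create one zone per node, and let $n$ be their number. Let $L\ge40$ be an integer constant chosen below, and put $\Lambda=nL^2+L$. Let $\ell_i$ be the number of nodes that have $i$ as an input, and put

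$$
f_i=\Lambda+9L-\frac{9+\tau_i}{k_i}.
$$

The data of zone $i$ are as follows.

| Interval | New vehicles | Request classes |
|---|---|---|
| 1 | $1$ | Volume 2, reward $f_i$, to $\dagger$ |
| 2 | $k_iL^2+L$ | For each $j\in I_i$: volume $L^2$, reward $9L$, to $(3,j)$ |
| 3 | $\Lambda-L-\ell_iL^2$ | Volume equal to the total supply plus one, reward $\Lambda-2$, to $\dagger$ |
| 4 | $0$ | Volume 1, reward $\Lambda^2$, to $\dagger$ |

Take a fixed point of averaging, and let $a_i\in[0,1]$ be the mass that idles at $(1,i)$. Conditions (F1) and (O1)–(O3) give

$$
V(4,i)=\frac{\Lambda^2}{\max\{1,X_{(4,i)}\}},\qquad V(3,i)=\max\{\Lambda-2,\ V(4,i)\}.
$$

They also show that all vehicles at $(3,i)$ idle whenever $V(4,i)>\Lambda-2$.

**Step 3: all classes in interval 2 are exhausted.** At least $L$ vehicles idle at each state $(2,i)$. Their share is at least $L/(2L^2+L+1)\ge1/(3L)$.

Let $j$ maximize $V(3,\cdot)$. A request move into $(3,j)$ has the largest score at its origin, and this score is strictly larger than the idle score. The move therefore has positive advantage, and its class is exhausted. It follows that $X_{(3,j)}\ge\Lambda$. Either $V(3,j)=\Lambda-2$, or all these vehicles idle and $V(3,j)=V(4,j)\le\Lambda$. Hence $V(3,i)\in[\Lambda-2,\Lambda]$ for every $i$.

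The bound on the idle share now gives

$$
V(2,i)\le\Lambda+9L\Big(1-\frac1{3L}\Big)=\Lambda+9L-3.
$$

Every request move out of $(2,i)$ has score at least $\Lambda+9L-2$. All these classes are therefore exhausted.

**Step 4: the table encodes a solution of (6).** By Step 3, $X_{(3,i)}=\Lambda+a_i$. Thus $V(4,i)\ge\Lambda^2/(\Lambda+1)>\Lambda-2$, all vehicles at $(3,i)$ idle, and

$$
V(3,i)=\frac{\Lambda^2}{\Lambda+a_i}=\Lambda-a_i',
\qquad\text{where } |a_i'-a_i|\le\frac1\Lambda.
$$

Averaging the scores at $(2,i)$ gives

$$
\begin{aligned}
V(2,i)&=\Lambda+9L-\frac{L^2\sum_{j\in I_i}a_j'+(L+a_i)(9L+a_i')}{k_iL^2+L+a_i}\\
&=f_i+\frac{\tau_i-\sum_{j\in I_i}a_j}{k_i}+O(1/L).
\end{aligned}
$$

The implied constant is absolute, because $a_j,a_j'\in[0,1]$, $k_i\in\{1,2\}$ and $\Lambda\ge L$. Fix $L$ so that the error is less than $1/20$.

Neither class at $(1,i)$ can be exhausted. So $a_i=1$ if $V(2,i)>f_i$, and $a_i=0$ if $V(2,i)<f_i$. This proves (6).

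Finally, if $\tilde V$ is within $1/40$ of $V$, then $\tilde a_i=\Lambda-\tilde V(3,i)$ is within $1/40+1/\Lambda\le1/20$ of $a_i$. Step 1 completes the reduction. ∎

### B.6. Proof of Theorem 4

The function $a\mapsto\kappa\mathbb E(Y-a)^+-\mathbb E(Y-a)^-$ is strictly decreasing and vanishes at $\mathcal B_\kappa(Y)$. Condition (b) therefore gives $N_v\le\kappa P_v$ at every state. Since $b\cdot V\ge0$, Proposition 2 yields

$$
R\ge b\cdot V+(1-\kappa)P\ge(1-\kappa)\mathrm{OPT}.
$$

For the converse, take any $Y$. By translation we may assume that $Y\ge0$. Put $\alpha=\mathcal B(Y)$, and use two zones and two intervals. One unit of vehicles appears at $(1,1)$ and can relocate to $(2,2)$ at cost $\alpha$. For every positive value $y$ of $Y$, a request class leaves $(2,2)$ with reward $y$ and volume $\Pr(Y=y)$.

Let all vehicles relocate and serve all requests, with any remaining vehicles idling. Set $V=\alpha$ in zone 2 and $V=0$ in zone 1. Then (F1) holds, no empty move has positive advantage, and all request classes are exhausted. This is a fixed point with $R=\mathbb E(Y-\alpha)$.

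The optimal plan relocates only the vehicles needed for rewards above $\alpha$, so $\mathrm{OPT}=\mathbb E(Y-\alpha)^+$. Hence

$$
R-(1-\kappa)\mathrm{OPT}=\kappa\mathbb E(Y-\alpha)^+-\mathbb E(Y-\alpha)^-.
$$

The right side is negative if $\alpha>\mathcal B_\kappa(Y)$, so (a) implies (b). It is zero for $\mathcal B=\mathcal B_\kappa$, and then $\mathrm{OPT}>0$ if $Y$ is not constant. For averaging, take $Y$ Bernoulli with mean $\alpha\in(0,1)$. Then $R=0$ and $\mathrm{OPT}=\alpha(1-\alpha)$. ∎

### B.7. Proof of Theorem 5 and Corollary 2

Let $\mathcal Y=\{y\ge0:\sum_{e\in c}y_e\le d_c\text{ for all }c\}$. Define

$$
\mathcal L(y,U)=b\cdot U+\sum_ey_e\delta_e(U),\qquad
D(U)=\max_{y\in\mathcal Y}\Big\{\mathcal L(y,U)-\frac\beta2\|y\|_2^2\Big\}.
$$

An optimal reference plan $x^*$ has $\mathcal L(x^*,U)=\mathrm{OPT}$ by (2). It moves a mass of at most $M$ in each interval, so $\|x^*\|_2^2\le TM^2$. Thus

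$$
D(U)\ge\mathrm{OPT}-\frac{\beta TM^2}2\qquad\text{for every }U. \tag{7}
$$

**Step 1: the tables are bounded.** At each state, the differences $x_e^k-z_e$ have a common sign. They all vanish if $X_v^k=Z_v$. So $W(v)$ is either a convex combination of scores $Q_e(W)$ or equal to $V^k(v)$.

Induction on $k$, with backward induction on $t$ within each day, gives $|V^k(t,r)|\le T-t+1$ and $|W(t,r)|\le T-t+1$. All advantages under these tables therefore have absolute value at most $2T$.

**Step 2: comparison with the day's reward.** Fix day $k$, and let $y$ be the maximizer in $D(V^k)$. Within a class,

$$
y_e=\frac{(\delta_e(V^k)-p)^+}\beta,
$$

where $p\ge0$ is the least price that makes the total at most $d_c$. Each coordinate is nondecreasing in $d_c$. Their total is $\min\{d_c,\sum_{e\in c}\delta_e(V^k)^+/\beta\}$, which is 1-Lipschitz in $d_c$.

The targets $z$ are obtained from $y$ by replacing $d$ with $d^k$ and rounding down. Hence

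$$
\|y-z\|_1\le\|d^k-d\|_1+A.
$$

The definition of $W$ gives $\sum_{o(e)=v}(x_e^k-z_e)\delta_e(W)=0$ at every state. Applying (2) with the supply $b^k$, we get

$$
\mathcal L(z,W)=\mathcal L(x^k,W)=R_k+(b-b^k)\cdot W.
$$

With Step 1, these two relations give

$$
\mathcal L(y,W)\le R_k+2T(A+\Delta_k). \tag{8}
$$

**Step 3: one update.** The maximand in $D$ is $\beta$-strongly concave. So every $y'\in\mathcal Y$ satisfies

$$
\mathcal L(y',V^k)-\frac\beta2\|y'\|_2^2\le D(V^k)-\frac\beta2\|y'-y\|_2^2.
$$

Add $\mathcal L(y',U)-\mathcal L(y',V^k)$ to both sides and maximize the resulting quadratic in $y'-y$. This gives, for every table $U$,

$$
D(U)\le\mathcal L(y,U)-\frac\beta2\|y\|_2^2+\frac{\|\delta(U)-\delta(V^k)\|_2^2}{2\beta}.
$$

Take $U=V^{k+1}=(1-1/k)V^k+W/k$. The function $\mathcal L(y,\cdot)$ is affine, and each advantage changes by at most $4T/k$. Therefore

$$
kD(V^{k+1})\le(k-1)D(V^k)+\mathcal L(y,W)+\frac{8T^2A}{\beta k}.
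$$

**Step 4: summation.** Sum over $k=1,\dots,K$, use (7) and (8), and divide by $K$:

$$
\mathrm{OPT}-\frac1K\sum_kR_k\le\frac{\beta TM^2}2+\frac{8T^2A(1+\ln K)}{\beta K}+2T\Big(A+\frac1K\sum_k\Delta_k\Big).
$$

For the stated $\beta$, each of the first two terms on the right equals $2MT\sqrt{TA(1+\ln K)/K}$. This proves Theorem 5.

**Corollary 2.** Use the reference $(\lambda b,\lambda d)$, whose optimum is $\lambda$ times that of $(b,d)$. Each coordinate of $d^k-\lambda d$ is a centered Poisson variable. Each coordinate of $b^k-\lambda b$ is a centered Poisson variable plus a fixed number of conditionally centered binomial variables. All these variables have variance $O(\lambda)$, because the expected number of vehicles in a day is $O(\lambda)$. Hence $\mathbb E\Delta_k=O(\sqrt\lambda)$.

A vehicle's attrition is independent of the decision to assign it a move. The expected daily flows of any policy therefore satisfy (1) for the reference instance, so the reference optimum bounds that policy's expected daily reward. Take expectations in Theorem 5 and divide by this optimum. ∎
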